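# On the Causal Interpretation of MVR Chain Graphs under Random Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

The bidirected edges of a multivariate regression (MVR) chain graph are usually read as hidden common causes. This reading gives the right conditional independences, but a discrete distribution can obey the Markov property and have no such explanation. We ask how much randomization removes the discrepancy. Leave each variable alone with probability $\rho$, and otherwise set it to a uniformly random one of its $q$ values. The causal threshold of the graph is the critical $\rho$ below which every positive Markov distribution acquires an exact explanation by one hidden cause per edge. We show that, for bounded boundaries and $q\ge3$, the threshold is exponentially small in the length of the longest chordless bidirected path. A mean-distance parameter gives an exponent that is asymptotically exact for large $q$. For a path on $n$ vertices we determine the threshold up to a constant factor: it is $\Theta(n^{-1/2})$ for binary variables and $\Theta((q-1)^{-n/8})$ otherwise.

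## 1. Introduction

A chain graph encodes conditional independences by a mixture of directed and symmetric edges. In the multivariate regression interpretation of Cox and Wermuth (1993), the symmetric edges are bidirected. Markov properties for these graphs were developed by Richardson (2003), Drton (2009), and Marchetti and Lupparelli (2011), and were compared by Javidian and Valtorta (2018).

Javidian and Valtorta motivate MVR chain graphs by substituting $u\leftarrow U\to v$, with $U$ hidden, for each edge $u\leftrightarrow v$. They base a rule for interventions on this substitution. The substitution preserves the independence model, but it does not preserve the set of distributions. Already on a bidirected path with four vertices, hidden causes impose Bell inequalities (Fritz, 2012).

The intervention rule, however, makes sense for every positive Markov distribution, and it weakens dependence. This suggests a question. *How often must we intervene at random before the causal interpretation becomes true of every Markov distribution?*

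What is known about the gap between the two models on general graphs is largely qualitative. Evans (2018) proved that a discrete hidden-variable model has the dimension of its nested Markov model, which for an MVR chain graph is the ordinary Markov model. The hidden-variable model is semialgebraic (Rosset, Gisin and Wolfe, 2018). In the Gaussian case, hidden variables can reproduce the Markov model exactly if and only if the bidirected part is decomposable (Fox, Käufl and Drton, 2015), so Gaussian paths have no gap. For discrete paths, the gap is the one between one-dependent processes and two-block factors (Aaronson et al., 1989).

In Bell experiments, where all parties share one hidden variable, tolerance to noise and loss has been related to communication cost (Massar, 2002; Buhrman et al., 2003; Degorre et al., 2011). We use that viewpoint, but our hidden variables are independent and each has only two children. We know of no earlier determination of the noise tolerance for long paths or general graphs.

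Our contributions are the following.

- An exact construction of hidden causes, for every MVR chain graph and every positive Markov distribution, after enough random intervention (Proposition 9).
- Bounds on the threshold for all MVR chain graphs with bounded boundaries. Their exponents agree up to a constant factor when $q\ge3$, and the factor tends to one as $q$ grows (Theorem 10).
- Determinantal inequalities for hidden causes along a path. They show that the construction is optimal there up to a constant factor in the threshold itself (Theorem 13).

## 2. Definitions and Concepts

**Definition 1.** An *MVR chain graph* $G$ has directed and bidirected edges and no partially directed cycle. A nonempty vertex set is *connected* if its bidirected edges connect it. The maximal connected sets are the *chain components* $T$. For $A\subseteq T$, we write $pa(A)$ for the set of parents of its members and $G_A$ for the induced subgraph. The *neighbors* $nb(v)$ are the vertices joined to $v$ by bidirected edges. The *boundary* of $v$ is $bd(v)=pa(v)\cup nb(v)$.

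Throughout, $\Delta\ge1$ bounds every $|bd(v)|$, and every variable takes values in $[q]=\{1,\dots,q\}$ with $q\ge2$. We put $s=q-1$. Logarithms are to base 2. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $q$ and $\Delta$.

**Definition 2.** The *Markov model* $\mathcal M(G)$ consists of the strictly positive distributions
$$p(x)=\prod_T p_T(x_T\mid x_{pa(T)})$$
whose conditional distributions $p_T$ have two properties.

(i) For connected $K\subseteq T$, the $K$-margin of $p_T$ depends on $x_{pa(T)}$ only through $x_{pa(K)}$.

(ii) For $A\subseteq T$, the $A$-margin of $p_T$ is the product of the margins on the connected components of $A$.

This is the multivariate regression Markov property, which is equivalent to the global one (Marchetti and Lupparelli, 2011; Javidian and Valtorta, 2018).

**Definition 3.** The *causal model* $\mathcal C(G)$ consists of the distributions
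$$p(x)=\mathbb E\prod_v \pi_v\big(x_v\mid x_{pa(v)},(U_e)_{e\ni v}\big).$$
Here the $\pi_v$ are conditional distributions, and the $U_e$ are independent hidden variables, one for each bidirected edge, with arbitrary state spaces.

To randomize a vertex set $I$, delete all edges with an arrowhead in $I$ and give the variables in $I$ independent uniform values. In a causal model this produces
$$q^{-|I|}\prod_T p_T(x_{T\setminus I}\mid x_{pa(T)}). \tag{1}$$
The formula defines a distribution for every $p\in\mathcal M(G)$.

**Definition 4.** Let $p^\rho$ be the average of (1) when each vertex belongs to $I$ independently with probability $1-\rho$. Call $\rho\in[0,1]$ *admissible* if $p^\rho\in\mathcal C(G)$ for all $p\in\mathcal M(G)$. The *causal threshold* $\rho(G)$ is the supremum of the admissible values.

Further randomization can be absorbed into the $\pi_v$, so the admissible values form an interval containing 0. If $G$ has no directed edges, $p^\rho$ is simply $p$ observed with independent measurement errors.

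**Definition 5.** Let $K$ be connected, $r\in K$, and $w\in K\cup pa(K)$. Let $d_K(w,r)$ be the length of a shortest path from $w$ to $r$ whose vertices, except possibly $w$, lie in $K$. Define
$$\kappa=\kappa(G)=\max_{K\text{ connected}}\ \frac1{|K|}\min_{r\in K}\sum_{w\in K\cup pa(K)}d_K(w,r).$$
Let $\ell=\ell(G)$ be the largest number of vertices on a chordless bidirected path.

Taking $K$ to be such a path bounds $\kappa$ from below. Shortest paths in $G_K$ are chordless, which bounds it from above. We obtain
$$(\ell-1)/4\le\kappa\le(\Delta+1)\ell. \tag{2}$$

## 3. The Causal Threshold of MVR Chain Graphs

In this section we restate the problem in terms of moments, construct the hidden causes, and derive the general bounds.

### 3.1 Moments

For $A\subseteq T$, define the *moment*
$$f_A(x)=\mathbb E_p\Big[\prod_{v\in A}Y_v\ \Big|\ X_{pa(T)}=x_{pa(T)}\Big],\qquad Y_v=q\,\mathbf 1[X_v=x_v]-1 .$$
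Expanding $\prod_{v\in A}(1+Y_v)$ gives
$$p_T(x_A\mid x_{pa(T)})=q^{-|A|}\sum_{B\subseteq A}f_B(x). \tag{3}$$
Hence conditions (i) and (ii) are equivalent to the following: $f_K$ depends only on $x_K$ and $x_{pa(K)}$ for connected $K$, and each $f_A$ is the product of the moments of the components of $A$.

For $v\in A$, the moment $f_A$ sums to zero over $x_v$. Thus $f_K$ is determined by its values on
$$\Omega_K=[s]^K\times[q]^{pa(K)}.$$
Randomizing $v$ replaces $Y_v$ by an independent variable of mean zero. Therefore $p^\rho$ has moments $\rho^{|A|}f_A$, and it belongs to $\mathcal M(G)$.

**Lemma 6.** Let $p\in\mathcal M(G)$. Consider independent variables $U_e$ and real functions $g_v(x_v,x_{pa(v)},(U_e)_{e\ni v})$, defined for $x_v\in[s]$, such that
$$\mathbb E\prod_{v\in K}g_v=\rho^{|K|}f_K(x)\quad\text{for all connected $K$ and all }x\in\Omega_K. \tag{4}$$

(a) If $p^\rho\in\mathcal C(G)$, then such functions exist with $|g_v|\le s$.

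(b) If such functions exist with $|g_v|\le1/s$, then $p^\rho\in\mathcal C(G)$.

**Proof.** (a) Different chain components have disjoint sets of hidden variables. By positivity, the conditional distribution of $X_T$ given its parents under $p^\rho$ is therefore $\mathbb E\prod_{v\in T}\pi_v$. Take $g_v=q\pi_v-1$.

(b) Extend $g_v$ to $x_v=q$ so that it sums to zero over $x_v$. Then $\pi_v=(1+g_v)/q$ is a conditional distribution. Both sides of (4) sum to zero in each $x_v$, so (4) extends to $[q]^K$. Both sides factor over connected components, so it extends to all subsets of $T$. Now apply (3). ∎

**Lemma 7.** Let $\mathcal K$ be a family of connected sets with a common vertex. Suppose that functions $f_K:\Omega_K\to\mathbb R$, for $K\in\mathcal K$, satisfy $\sum_K s^{|K|}\max|f_K|<1$. Then some $p\in\mathcal M(G)$ has these moments, and has zero moment on every other nonempty set.

**Proof.** Extend each $f_K$ by the zero-sum rule. This multiplies its maximum modulus by at most $s^{|K|}$. In the chain component containing the family, put $p_T=q^{-|T|}(1+\sum_Kf_K)$, which is positive. Make all other variables independent and uniform. A disconnected set has a component outside $\mathcal K$, so the product rule for moments holds. ∎

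### 3.2 A Construction of Hidden Causes

We let each connected set report its values to a root along a tree.

**Definition 8.** A *routing* assigns to each connected $K$ a tree $\tau_K$ of edges of $G$, with vertex set $K\cup pa(K)$ and with a root in $K$. Each member of $pa(K)$ must be a leaf attached to one of its children in $K$.

Let $x\in\Omega_K$ and let $v\in K$ be a non-root vertex. Let $w$ be the next vertex toward the root, and let $\sigma$ be the subtree rooted at $v$. The *message* sent by $v$ in $(K,x)$ is $(v,w,\sigma,x_\sigma)$. Its *height* is the height of $\sigma$. Let $M_{vw}$ be the set of messages from $v$ to $w$, over all pairs $(K,x)$.

A *weighting* gives each message a weight $\omega(m)>0$, subject to $\sum_{m\in M_{vw}}\omega(m)\le1$ for every ordered pair $(v,w)$. We write $\omega(K,x)$ for the product of the weights of the messages sent in $(K,x)$.

One can think of $\log(1/\omega(m))$ as the length of $m$ in a prefix code. The next result says that each bit sent per vertex costs a factor $\sqrt2$ in the threshold.

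**Proposition 9.** Suppose that a routing and a weighting satisfy $\omega(K,x)\ge\beta^{|K|}$ for all $(K,x)$, where $\beta>0$. Put $H=1$ if the bidirected edges form a forest. Otherwise let $H$ be the number of different heights of messages. Then $\rho(G)\ge c\sqrt{\beta/H}$.

We use three known facts.

**(F1)** Suppose that random variables $Y_v$, with $|Y_v|\le a$, are indexed by the $k$ vertices of a graph, and that disjoint subfamilies with no edge between them are independent. Then their joint cumulant has modulus at most $2^{k-1}a^k$ times the number of spanning trees (Féray, Méliot and Nikeghbali, 2016, Chapter 9).

**(F2)** Let $\varepsilon_1,\dots,\varepsilon_d$ be independent fair signs. For every $y\in\mathbb R^d$ there is an odd function $\psi_y(\varepsilon)$ with $|\psi_y|\le\sqrt2\|y\|_2$ and $\mathbb E[\psi_y\varepsilon_i]=y_i$. This follows from the inequality $\mathbb E|\sum b_i\varepsilon_i|\ge\|b\|_2/\sqrt2$ (Szarek, 1976) by the Hahn–Banach theorem, after taking the odd part. Bounded interpolation of this kind also underlies multilinear Grothendieck inequalities (Blei, 1979).

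**(F3)** There are at most $(e\Delta)^j$ trees with $j$ vertices and a given root in which the vertices hanging directly from each $v$ belong to $bd(v)$. Indeed, recording these vertices in breadth-first order encodes the tree by a binary string of length $\Delta j$ with $j-1$ ones.

**Proof of Proposition 9.** Fix $p\in\mathcal M(G)$. For $B\subseteq T$, let $\chi_B(x)$ be the joint cumulant of $(Y_v)_{v\in B}$ given $X_{pa(T)}=x_{pa(T)}$. It depends only on $x_B$ and $x_{pa(B)}$. By (F1), it vanishes for disconnected $B$, and $|\chi_B|\le(2q\Delta)^{|B|}$. The moment–cumulant formula becomes
$$f_K=\sum_{\mathcal P}\prod_{B\in\mathcal P}\chi_B, \tag{5}$$
where $\mathcal P$ ranges over the partitions of $K$ into connected sets. Put
$$\delta=\frac1{s\big(1+\Delta\sqrt{2^{\Delta+1}H}\big)},\qquad \rho=\frac{\delta\sqrt\beta}{4e\Delta^2q^{\Delta+2}} .$$
We construct functions as in Lemma 6(b).

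*Step 1: the hidden variables.* Take an independent fair sign $\varepsilon_m$ for every message. The hidden variable on $v\leftrightarrow w$ consists of the signs of $M_{vw}\cup M_{wv}$.

By a *labelled tree at $v$* we mean either a message sent by $v$, or a pair $(B,x')$ with $x'\in\Omega_B$ and $\tau_B$ rooted at $v$. For a labelled tree $t$ at $v$, put
$$\xi(t)=\prod_{m}\sqrt{\omega(m)}\,\varepsilon_m ,$$
where $m$ ranges over the messages that $v$ receives in $t$. Say that $t$ *matches* $x$ if its labels agree with $x$ at $v$ and at those members of $pa(v)$ that are attached to $v$ in $t$. This condition involves only $x_v$ and $x_{pa(v)}$.

*Step 2: the functions.* For $w\in nb(v)$, define $y\in\mathbb R^{M_{vw}}$ by $y_m=\xi(m)$ if $m$ matches $x$, and $y_m=0$ otherwise. This vector does not depend on the hidden variable of $v\leftrightarrow w$. A matching message is determined by the parents attached to $v$ and by the messages that $v$ receives, of which there is at most one from each neighbor. Hence
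$$\|y\|_2^2\le2^{|pa(v)|}\prod_{u\in nb(v)}\Big(1+\sum_{m\in M_{uv}}\omega(m)\Big)\le2^\Delta .$$

Split $M_{vw}$ into classes according to height, except that in the forest case we use a single class. Define
$$h_{vw}=\sum_{\text{classes }S}\psi_{y_S}(\varepsilon_S).$$
By Cauchy–Schwarz, $|h_{vw}|\le\sqrt{2^{\Delta+1}H}$. If $\mathbb E_{vw}$ denotes averaging over the signs of $M_{vw}$ alone, then
$$\mathbb E_{vw}[h_{vw}]=0,\qquad \mathbb E_{vw}[h_{vw}\varepsilon_m]=y_m\quad(m\in M_{vw}). \tag{6}$$

Next define
$$h_v=\sum_{(B,x')}\frac{\rho^{|B|}\chi_B(x')}{\delta^{|B|}\sqrt{\omega(B,x')}}\ \xi(B,x'),$$
summing over the pairs rooted at $v$ that match $x$. By (F3), at most $(e\Delta q^{\Delta+1})^k$ of these pairs have $|B|=k$. Our choice of $\rho$ gives $|h_v|\le\sum_{k\ge1}2^{-k}=1$. Therefore
$$g_v=\delta\Big(h_v+\sum_{w\in nb(v)}h_{vw}\Big)$$
satisfies $|g_v|\le1/s$.

*Step 3: terms that vanish.* Fix a connected $K$ and $x\in\Omega_K$, and expand $\mathbb E\prod_{v\in K}g_v$. In each term, a vertex $v$ either is a *root*, with factor $h_v$, or *points to* a neighbor $w$, with factor $h_{vw}$. The signs of $M_{vw}$ can occur only in the factor of $w$ and, if $v$ points to $w$, in the factor of $v$.

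If some vertex points outside $K$, the term vanishes by (6).

The term also vanishes if the pointers contain a cycle. In a forest, the cycle consists of two vertices $v,w$. Since $h_{wv}$ does not involve the signs of $M_{vw}$, (6) applies again. In the general case, expand each factor on the cycle into its height classes. In each resulting term, choose a vertex $v$ on the cycle whose class $S$ has the greatest height, and let $v$ point to $w$. The factor of $w$ involves only incoming messages of height strictly below that of its own class, so it does not involve $\varepsilon_S$. The term is thus odd in $\varepsilon_S$ and has mean zero.

*Step 4: the remaining terms.* The pointers now form a rooted spanning forest of $K$. Expand each root factor into its monomials $\xi(B,x')$, and average the signs from the roots outward. Suppose that the factor of $w$ has been reduced to a monomial $\xi(t)$, and let $v\in nb(w)$.

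- If $v\notin K$, or if $v$ does not point to $w$, then applying $\mathbb E_{vw}$ gives zero unless $w$ receives no message from $v$ in $t$.
- If $v$ points to $w$, then by (6) applying $\mathbb E_{vw}$ gives zero unless $w$ receives from $v$ a message $m$ that matches $x$. In that case it contributes $\sqrt{\omega(m)}$ and reduces the factor of $v$ to the monomial $\xi(m)$.

By induction, a root monomial $\xi(B,x')$ survives only when the pointer tree of that root is $\tau_B$ restricted to $B$, and $x'$ agrees with $x$ on $B\cup pa(B)$. Including its coefficient and the factor $\delta^{|B|}$, this tree then contributes $\rho^{|B|}\chi_B(x)$.

Each partition of $K$ into connected sets arises from exactly one such forest. By (5),
$$\mathbb E\prod_{v\in K}g_v=\sum_{\mathcal P}\prod_{B\in\mathcal P}\rho^{|B|}\chi_B(x)=\rho^{|K|}f_K(x).$$
Lemma 6(b) shows that $\rho$ is admissible. ∎

### 3.3 Bounds for General Graphs

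**Theorem 10.** For every MVR chain graph $G$ whose boundaries have size at most $\Delta$,
$$\frac\kappa2\log(q-1)-C\log(\kappa+2)\ \le\ \log\frac1{\rho(G)}\ \le\ \frac\kappa2\log(6\Delta q)+C\log(\kappa+2).$$

**Proof.** The left inequality is proved in Appendix A.

For the right inequality, root each $K$ at a vertex $r$ attaining the minimum in Definition 5. Let $\tau_K$ be a breadth-first tree of $G_K$, with each parent attached to a child nearest to $r$. Give a message with subtree $\sigma$ the weight $(6\Delta q)^{-|\sigma|}$. By (F3), the weights in $M_{vw}$ sum to at most $\sum_{j\ge1}(e/6)^j<1$.

A vertex $w$ belongs to at most $d_K(w,r)$ of the subtrees sent in $(K,x)$. Their sizes therefore sum to at most $\kappa|K|$, and we may take $\beta=(6\Delta q)^{-\kappa}$. Messages have at most $\ell\le4\kappa+1$ different heights. Proposition 9 gives the result. ∎

**Remark 11.** In particular $\rho(G)>0$, and it follows that every Markov distribution close enough to the uniform one is causal. To see this, fix an admissible $\rho>0$ and divide each moment $f_A$ by $\rho^{|A|}$. Near the uniform distribution, (3) remains positive, so the given distribution has the form $p^\rho$. For MVR chain graphs, the right inequality is thus a quantitative form of the dimension theorem of Evans (2018).

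## 4. The Causal Threshold of Bidirected Paths

In this section we remove the error terms for paths and settle the binary case for them. We use the representation of two-block factors by integral operators (see de Valk, 1993), and follow the volumes spanned by the resulting vectors.

**Proposition 12.** Suppose that $G$ contains a chordless bidirected path on $n$ vertices. Then $\rho(G)\le4/\sqrt n$ if $q=2$, and $\rho(G)\le q^3(q-1)^{-n/8}$ if $q\ge3$.

**Proof.** We may assume $n\ge2$. Put $k=\lfloor n/2\rfloor$, and let $1,\dots,2k$ be consecutive vertices of the path. Let $\rho$ be admissible, let $p\in\mathcal M(G)$, and take functions $g_i$ from Lemma 6(a). Fix the values of the parents. Average out the hidden variables on edges leaving $\{1,\dots,2k\}$, each of which occurs in only one $g_i$.

Let $\mathcal H_i$ be the $L^2$ space of the hidden variable on $i\leftrightarrow i+1$, with $\mathcal H_0=\mathcal H_{2k}=\mathbb R$. For $a\in[s]$, the function $g_i$ with $x_i=a$ is the kernel of an operator $A_i^a:\mathcal H_{i-1}\to\mathcal H_i$. Its Hilbert–Schmidt norm is at most $s$. For $i\le k<j$, (4) gives
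$$\rho^{j-i+1}f_{[i,j]}(x)=\big\langle A_k^{x_k}\cdots A_i^{x_i}\mathbf 1,\ (A_{k+1}^{x_{k+1}})^*\cdots(A_j^{x_j})^*\mathbf 1\big\rangle. \tag{7}$$

For a list $Z$ of $d$ vectors, let $\operatorname{vol}Z$ be the square root of its Gram determinant. Volume is submultiplicative under concatenation of lists. The matrix of inner products between two lists of equal length has determinant at most the product of their volumes in modulus. Moreover,
$$\operatorname{vol}(AZ)\le\big(\|A\|_{HS}/\sqrt d\,\big)^d\operatorname{vol}Z, \tag{8}$$
by the arithmetic–geometric mean inequality for the squares of the $d$ largest singular values of $A$.

*Case 1: $q=2$.* There is one operator $A_i$ per vertex. Let $Z_t$ list the vectors $A_t\cdots A_i\mathbf 1$ for $1\le i\le t$. It is obtained by appending $\mathbf 1$ to $Z_{t-1}$ and applying $A_t$. By (8), $\operatorname{vol}Z_t\le t^{-t/2}\operatorname{vol}Z_{t-1}$. The same argument applies from the right end. Hence (7) gives
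$$\Big|\det\big(\rho^{i+j}f_{[k+1-i,\,k+j]}\big)_{i,j=1}^k\Big|\le\prod_{t=1}^kt^{-t}. \tag{9}$$

By Lemma 7, we can choose $p$ so that the moment in position $(i,j)$ is $4^{-i}$ for $i=j$, and zero otherwise. The left side of (9) is then $(\rho/2)^{k(k+1)}$. By convexity,
$$\sum_{t=1}^k t\log t\ge\frac{k(k+1)}2\log\frac{k+1}2 .$$
Thus $\rho\le2\sqrt{2/(k+1)}\le4/\sqrt n$.

*Case 2: $q\ge3$.* Let $Z_t$ list the $s^t$ vectors $A_t^{a_t}\cdots A_1^{a_1}\mathbf 1$. It is the concatenation of the $s$ lists $A_t^aZ_{t-1}$. By (8),
$$(\operatorname{vol}Z_t)^{1/s^t}\le s^{1-(t-1)/2}(\operatorname{vol}Z_{t-1})^{1/s^{t-1}}.$$
Iterating from both ends gives
$$\Big|\det\big(\rho^{2k}f_{[1,2k]}(a,b)\big)_{a,b\in[s]^k}\Big|^{1/s^k}\le s^{2k-k(k-1)/2}. \tag{10}$$

By Lemma 7, we can choose $f_{[1,2k]}(a,b)=q^{-2k}\mathbf 1[a=b]$. The left side of (10) is then $(\rho/q)^{2k}$. Hence $\rho\le q\,s^{1-(k-1)/4}\le q^3s^{-n/8}$. ∎

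**Theorem 13.** For the bidirected path $P_n$ on $n$ vertices,
$$\rho(P_n)=\begin{cases}\Theta(n^{-1/2})&\text{if }q=2,\\[2pt] \Theta\big((q-1)^{-n/8}\big)&\text{if }q\ge3.\end{cases}$$

**Proof.** The upper bounds are Proposition 12. For the lower bounds we use Proposition 9 with $H=1$. The connected sets are the intervals.

*Case 1: $q=2$.* Root each interval at its right end. Since $s=1$, a message from $v$ to $v+1$ is determined by the left end of its subtree. Give every message the weight $1/n$. Then we may take $\beta=1/n$.

*Case 2: $q\ge3$.* Root each interval at its vertex nearest to $\lceil n/2\rceil$, so that all messages travel toward the middle. Number the vertices on each side of the middle from the outside inward. If the subtree of a message has $t$ vertices and its outermost vertex has number $i$, give it the weight $s^{-t}/(i(i+1))$. The weights on each edge sum to at most one.

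Suppose that an interval has $j\ge1$ vertices on one side of its root, and that the outermost has number $i$. Then $i+j-1\le n/2$. The weights of their $j$ messages have geometric mean
$$\frac{s^{-(j+1)/2}}{i(i+1)}\ \ge\ s^{-n/4-1}\,\frac{2^{i/2}}{i(i+1)}\ \ge\ \frac{s^{-n/4-1}}6 .$$
So we may take $\beta=s^{-n/4-1}/6$. ∎

**Corollary 14.** Fix $q$ and $\Delta$.

(a) If $q\ge3$, then $c\ell-C\le\log(1/\rho(G))\le C\ell$.

(b) For every $q\ge2$, the thresholds of a class of MVR chain graphs are bounded away from zero if and only if their chain components have bounded size.

**Proof.** Theorem 10 and (2) give $\log(1/\rho(G))\le C\ell$ for every $q$. Proposition 12 gives the other half of (a), and shows for every $q$ that $\rho(G)\to0$ as $\ell\to\infty$. Connected graphs of bounded degree and unbounded size have unbounded diameter. Hence $\ell$ is bounded exactly when the sizes of the chain components are. ∎

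**Example 1.** Let $q\ge3$. A complete binary tree of bidirected edges on $n$ vertices has $\ell=\Theta(\log n)$, so its threshold is $n^{-\Theta(1)}$. A square grid on $n$ vertices contains a chordless path through a constant fraction of its vertices. Its threshold is $2^{-\Theta(n)}$, although its diameter is only of order $\sqrt n$.

**Remark 15.** Corollary 14 remains true if we allow a hidden cause for every clique of bidirected edges. This can only raise the threshold. A clique meets a chordless path in at most two adjacent vertices, so the proof of Proposition 12 still applies.

## Conclusion and Summary

Every positive distribution that is Markov to an MVR chain graph can be explained by hidden common causes after enough random intervention. No fixed intervention rate below one suffices for all graphs, even for binary variables on paths. Table 1 collects the bounds.

| Graph | States | Lower bound on $\rho(G)$ | Upper bound on $\rho(G)$ |
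|---|---|---|---|
| Path on $n$ vertices | $q=2$ | $c\,n^{-1/2}$ | $4n^{-1/2}$ |
| Path on $n$ vertices | $q\ge3$ | $c\,(q-1)^{-n/8}$ | $q^3(q-1)^{-n/8}$ |
| Boundaries at most $\Delta$ | $q\ge3$ | $(\kappa+2)^{-C}(6\Delta q)^{-\kappa/2}$ | $(\kappa+2)^{C}(q-1)^{-\kappa/2}$ |
| Boundaries at most $\Delta$ | $q=2$ | $2^{-C\ell}$ | $4\ell^{-1/2}$ |

*Table 1: The causal threshold of MVR chain graphs.*

Two questions remain open. We have not determined the exact exponent for general graphs at a fixed $q\ge3$. For binary variables, the path shows that $\kappa$ is not the right parameter, and we do not know what replaces it.

## Appendix A. Proof of the Left Inequality in Theorem 10

We approximate a moment of a causal model by a fixed polynomial map of low rank, and then count sign patterns. The approximation uses the telescoping sums of multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016). The rank estimate adapts the usual cut bound for tensor networks (see Cui et al., 2016).

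**Lemma 16.** Let $\Phi:\mathbb R^D\to\mathbb R^N$ be a polynomial map of degree at most $k$ whose Jacobian has rank at most $N/(32k)$ everywhere. Then the image of $\Phi$ misses some open orthant.

**Proof.** Let $d$ be the maximum rank. If $d=0$, then $\Phi$ is constant and the claim holds. Otherwise, choose a point of rank $d$ and $d$ independent columns of the Jacobian there. Freeze the other coordinates at that point to obtain a polynomial map $\Phi_0:\mathbb C^d\to\mathbb C^N$.

The Zariski closure of $\Phi(\mathbb C^D)$ is irreducible of dimension $d$, so it equals the Zariski closure of $\Phi_0(\mathbb C^d)$. The image of $\Phi_0$ contains a nonempty Zariski-open subset of this variety, and is therefore dense in it in the Euclidean topology. Thus every open orthant met by $\Phi$ is also met by $\operatorname{Re}\Phi_0$, a real polynomial map in $2d$ variables.

Warren (1968) proved that $N$ real polynomials of degree at most $k$ in $b\le N$ variables have at most $(4ekN/b)^b$ strict sign patterns. Take $b=2d$ and put $z=N/b\ge16k$. The number of orthants met is at most $(4ekz)^{N/z}\le(ez^2/4)^{N/z}<2^N$. ∎

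**Proof of the inequality.** Since $\rho(G)\le1$, we may assume that $q\ge3$ and that $\kappa$ exceeds a sufficiently large constant.

*Step 1: parameters.* Let $K$ attain the maximum in Definition 5, and put $k=|K|$. Then $k\ge2$. Let $E$ be the edge set of $G_K$ and $R$ its diameter. For $B\subseteq K$ put $N(B)=s^{|B|}q^{|pa(B)|}$, and let $N=N(K)=|\Omega_K|$.

For any $r\in K$, let $B_t$ be the ball of radius $t$ about $r$ in $G_K$. Then
$$\sum_{t=0}^{R-1}\log\frac N{N(B_t)}=\sum_{w\in K}d_K(w,r)\log s+\sum_{w\in pa(K)}\big(d_K(w,r)-1\big)\log q\ \ge\ W, \tag{11}$$
where $W=(\kappa-\Delta)k\log s$. Set
$$\gamma=\frac1{\kappa+2},\qquad Q=32k^3(W+1),\qquad L=\Big\lfloor\frac{W-|E|\log(2/\gamma)-R\log Q}{1+\gamma}\Big\rfloor .$$

We have $|E|\le\Delta k$ and $\gamma W=O(k)$. Also $\kappa\le(\Delta+1)k$, so $\log Q=O(\log k)$. Since $R\le k$ and $(\log z)/z$ decreases for $z\ge3$, we have $R\log k=O(k\log(R+2))$. Finally, $R\le4\kappa+1$ by (2). These estimates give
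$$0\le L\le W,\qquad L=k\kappa\log s-O\big(k\log(\kappa+2)\big). \tag{12}$$
We will also use the inequality $\sum_{j\ge0}2^{-\gamma j}\le2/\gamma$.

*Step 2: approximation.* Let $\rho>0$ be admissible, and let $\theta:\Omega_K\to\{-1,1\}$ be arbitrary. By Lemma 7, some Markov distribution has $f_K=q^{-k}\theta$. Apply Lemma 6(a), divide each $g_v$ by $q$, and average out the hidden variables on edges leaving $K$. Writing $\mu_e$ for the law of $U_e$, we obtain
$$\alpha\,\theta(x)=\int\prod_{v\in K}g_v\ \prod_{e\in E}d\mu_e,\qquad |g_v|\le1,\qquad\alpha=(\rho/q^2)^k .$$

For each edge, independently, draw an infinite sequence of independent samples from $\mu_e$. Let $\mu_{e,j}$ be the empirical measure of the first $2^j$ samples. Put $\nu_{e,0}=\mu_{e,0}$ and $\nu_{e,j}=\mu_{e,j}-\mu_{e,j-1}$ for $j\ge1$. For $j\ge1$, this measure gives weight $2^{-j}$ to half of the first $2^j$ samples and weight $-2^{-j}$ to the other half. Hence, for every $j\ge0$ and every bounded $\phi$,
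$$\mathbb E\Big(\int\phi\,d\nu_{e,j}\Big)^2\le2^{-j}\int\phi^2d\mu_e . \tag{13}$$

For a vector of *levels* $\mathbf j=(j_e)_{e\in E}$, with sum $|\mathbf j|$, put
$$\Psi_{\mathbf j}(x)=\int\prod_{v\in K}g_v\prod_{e\in E}d\nu_{e,j_e}.$$
Applying (13) one edge at a time gives $\mathbb E\Psi_{\mathbf j}(x)^2\le2^{-|\mathbf j|}$. The sum of $\Psi_{\mathbf j}(x)$ over $\{0,\dots,J\}^E$ is the integral against $\prod_e\mu_{e,J}$. It converges in $L^2$ to $\alpha\theta(x)$, because replacing one $\mu_e$ by $\mu_{e,J}$ causes an $L^2$ error of at most $2^{-J/2}$.

Let $\Phi=\sum_{|\mathbf j|\le L}\Psi_{\mathbf j}$. Then
$$\mathbb E\max_x|\alpha\theta(x)-\Phi(x)|\le N\sum_{|\mathbf j|>L}2^{-|\mathbf j|/2}\le N\,2^{-(1/2-\gamma)L}(2/\gamma)^{|E|}=:\eta .$$

The vector $\Phi\in\mathbb R^N$ depends on the model and the samples only through finite tables $\Gamma_v$. The table $\Gamma_v$ lists the values of $g_v$, indexed by $x_v$, by $x_{pa(v)}$, and by a sample index at most $2^L$ on each incident edge. Regard the entries as free real variables. Then $\Phi$ is a polynomial map of degree at most $k$, linear in each table, whose coefficients do not depend on $\theta$ or on the model. If $\alpha>\eta$, this map meets every open orthant.

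*Step 3: rank.* Fix $r\in K$. For $0\le t<R$, let $E_t$ be the set of edges between $B_t$ and $K\setminus B_t$. These sets are disjoint. Write $j(E_t)$ for the sum of the levels on $E_t$. Call $t$ *light* for $\mathbf j$ if
$$(2/\gamma)^{|E_t|}\,2^{(1+\gamma)j(E_t)}\le\frac N{Q\,N(B_t)} .$$

Every $\mathbf j$ with $|\mathbf j|\le L$ has a light radius. Otherwise, multiplying the reversed inequalities and using (11) would give $(2/\gamma)^{|E|}2^{(1+\gamma)L}Q^R>2^W$, contrary to the choice of $L$.

Consider the ways to choose levels on $E_t$ that make $t$ light, together with a sample index at most $2^{j_e}$ on each $e\in E_t$. Their number is
$$\sum_{\text{light}}2^{j(E_t)}\le\frac N{Q\,N(B_t)}\,(\gamma/2)^{|E_t|}\sum_{\text{all levels on }E_t}2^{-\gamma j(E_t)}\le\frac N{Q\,N(B_t)} . \tag{14}$$

Fix all tables except $\Gamma_r$. Write $\Phi$ as a sum over levels and sample indices, and group the terms by the following data:

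- the smallest light radius $t$;
- the levels and sample indices on $E_t$;
- the sum $h\in\{0,\dots,L\}$ of the levels on edges inside $B_t$.

Whether $t$ is the smallest light radius depends only on the levels inside $B_t$ and on $E_t$. The only restriction on the remaining levels is that they sum to at most $L-h-j(E_t)$. Each group therefore factors into an inside sum and an outside sum.

The outside sum is a fixed function of $x$, since it does not involve $\Gamma_r$. The inside sum depends on $x$ only through $x_{B_t}$ and $x_{pa(B_t)}$. As $\Gamma_r$ varies, the group thus stays in a linear space of dimension at most $N(B_t)$.

By (14), the linear map $\Gamma_r\mapsto\Phi$ has rank at most $R(L+1)N/Q$. Summing over $r$, the Jacobian of $\Phi$ has rank at most
$$k^2(L+1)N/Q\le N/(32k).$$

*Step 4: conclusion.* By Lemma 16, $\Phi$ misses an open orthant, so $\alpha\le\eta$. Since $\log N=O(k)$, taking logarithms and using (12) gives
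$$k\log\rho\le-\frac{k\kappa}2\log s+O\big(k\log(\kappa+2)\big).$$
Dividing by $k$ and taking the supremum over admissible $\rho$ completes the proof. ∎
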